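# THE MINIMAX REGRET OF SHRINKAGE

Claude

*Autonomous unpublished manuscript*

Hansen (2015, *Econometric Theory* 31, 860–879) ranks shrinkage estimators of a $p$-variate normal mean by their largest excess risk over an efficiency bound, and approximates the smallest attainable value numerically. We prove that under squared error loss this minimax regret is $2-4ap^{-1/3}+O(p^{-1/2})$ as $p\to\infty$, where $-a$ is the first zero of the Airy function. The lower bound applies to all estimators, and an explicit minimax estimator attains it. Positive-part and trimmed linear estimators obtain a vanishing fraction of the second term. We then show that the leading constant does not depend on spherical symmetry. In any Gaussian random effects model with unit error covariance, $J$ linear mean parameters and a $K$-dimensional convex set of effect covariances, one estimator has average risk within $J+2K$ of the oracle's. This bound holds in finite samples. It is asymptotically sharp for a fixed number of distinguishable variance components, each spread over many directions.

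## 1. INTRODUCTION

Suppose that we observe $X\sim \mathrm N(\theta,I_p)$ and evaluate an estimator by $R(\theta,\delta)=\mathrm E\|\delta(X)-\theta\|^2$. Write $Q=\|X\|^2$, $\psi=\|\theta\|^2$ and $n=p-2$, and assume until Section 6 that $p\ge3$. The classical shrinkage estimators have the form

$$\delta_\phi(X)=\left(1-\frac{\phi(Q)}{Q}\right)X. \tag{1}$$

The choice $\phi=n$ gives the estimator $\delta^{JS}$ of James and Stein (1961). An estimator is *minimax* if its risk never exceeds $p$.

Let $\Phi$ consist of the functions $0\le\phi\le2n$ for which $q^{n/2}\phi(q)/(2n-\phi(q))$ is nondecreasing, with the value $+\infty$ allowed. Efron and Morris (1976) proved that these give minimax estimators. Hansen (2015) calculated the efficiency bound $R_p(\psi)=\inf_{\phi\in\Phi}R(\theta,\delta_\phi)$. Since no single estimator attains it, he asked how closely it can be approached uniformly:

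$$\mathrm{MinRegret}_p=\inf_{\phi\in\Phi}\ \sup_\theta\ \{R(\theta,\delta_\phi)-R_p(\psi)\}. \tag{2}$$

His numerical values rise from 0.297 at $p=3$ to 0.907 at $p=10$. They do not reveal the limit, the form of the optimal estimator, or whether an estimator outside $\Phi$ could do much better.

We answer these questions for large $p$. Theorem 1 shows that

$$\mathrm{MinRegret}_p=2-4ap^{-1/3}+O(p^{-1/2}),\qquad a=2.3381\ldots,$$

and that allowing arbitrary estimators does not change the expansion. Theorem 2 constructs an optimal shrinkage function and shows that its asymptotic shape is unique. Theorem 3 shows that Hansen's trimmed linear family, nearly optimal for small $p$, misses the second term.

We then ask what becomes of the constant 2 in regressions and unbalanced designs, where orthogonal invariance is unavailable. With risk averaged over Gaussian effects, Theorem 4 shows that an unknown mean parameter costs at most one unit of risk and an unknown variance parameter at most two. There are no conditions on the design or the dimension. Theorem 5 shows that neither constant can be reduced.

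Several earlier results point to the leading constant in the symmetric case. Efron and Morris (1973) found that $\delta^{JS}$ has excess Bayes risk $2/(1+\tau)$ under a $\mathrm N(0,\tau I_p)$ prior. Donoho and Johnstone (1995) showed that its risk is within 2 of the best linear shrinkage; see also Casella and Hwang (1982). Marchand (1993) and Beran (1996) studied the best equivariant estimator when $\psi$ is known.

The link between second-order minimaxity and eigenvalue problems is due to Levit (1980) and Bickel (1981). Sudijono, Dobriban, and Tchetgen Tchetgen (2026) recently found an Airy constant in the minimax risk of randomized experiments. Our lower bounds use the van Trees method (Gill and Levit, 1995).

For general designs, Kackar and Harville (1984) and Prasad and Rao (1990) approximate the cost of estimating variance components. Tan (2015) bounds the Bayes risk of minimax estimators under heteroskedasticity. Bellec and Yang (2020) show that tuning one ridge penalty costs at most an unspecified absolute constant, at every fixed $\theta$. Our general bound concerns average risk, but has the sharp constant and allows any number of noncommuting components. Its proof adapts to covariance matrices an idea of Hartigan (2004), who studied uniform priors on convex sets of means.

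## 2. EFFICIENCY BOUNDS

For bounded Lipschitz $\phi$, Stein's (1981) identity gives

$$R(\theta,\delta_\phi)=p+\mathrm E\left[\frac{\phi(Q)(\phi(Q)-2n)}{Q}-4\phi'(Q)\right]. \tag{3}$$

Let $R_p^0(\psi)$ be the smallest risk at $\theta$ among all orthogonally equivariant estimators. We first enclose both efficiency bounds between elementary functions.

**LEMMA 1.** *With $\epsilon_p=8p/(p-4)^2$,*

$$\frac{(p-1)\psi}{p-1+\psi}\le R_p^0(\psi)\le R_p(\psi)\le\frac{p\psi}{p+\psi}+\epsilon_p, \tag{4}$$

*where the last inequality requires $p\ge5$.*

**Proof.** For the first inequality take $\psi>0$, and draw $\theta$ uniformly from the sphere $\|\theta\|^2=\psi$. The risk of an equivariant estimator equals its average risk. Set

$$W=\psi X-(\theta'X)\theta-(p-1)\theta.$$

For fixed $c$, the tangent field $\psi c-(\theta'c)\theta$ has surface divergence $-(p-1)\theta'c$. The posterior density is proportional to $e^{\theta'X}$, so integration by parts on the sphere gives $\mathrm E(W\mid X)=0$. Hence, for any $\delta$ with finite average risk,

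$$\mathrm E(\delta-\theta)'W=(p-1)\psi,\qquad \mathrm E\|W\|^2=(p-1)\psi(\psi+p-1).$$

Cauchy–Schwarz gives the first inequality. The second holds by definition.

For the third, let $b=p/(p+\psi)$ and $\phi(q)=\min(bq,2n)$, which belongs to $\Phi$. The integrand in (3) equals $b^2Q-2pb$ when $bQ<2n$, and otherwise exceeds this by at most 4. Therefore the risk is at most $p\psi/(p+\psi)+4\mathrm P(bQ\ge2n)$. Since $bQ$ has mean $p$ and variance at most $2p$, Chebyshev's inequality completes the proof. ∎

For $p\ge5$, call $b_p(\psi)$ a *benchmark* if it lies between the outer expressions in (4). Examples are $R_p$, $R_p^0$, the lower envelope of the risks of all minimax equivariant estimators, and the ideal linear risk $p\psi/(p+\psi)$. The last is the multivariate version of the bound in Magnus (2002). Define

$$\mathrm{MaxRegret}(\delta)=\sup_\theta\{R(\theta,\delta)-b_p(\psi)\}.$$

The results of Sections 3–5 hold uniformly over benchmarks.

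**LEMMA 2.** *Let $H(x)=2x-3x^2+2x^3$, which increases from 0 to 1 on $[0,1]$. For $p\ge3$,*

$$R(\theta,\delta^{JS})-\frac{(p-1)\psi}{p-1+\psi}\le 2-\frac np\,H\!\left(\frac{\psi}{n+\psi}\right).$$

**Proof.** The Poisson representation of the noncentral chi-square gives $\mathrm EQ^{-1}=\mathrm EM^{-1}$, where $M=n+2N$ and $N$ is Poisson with mean $\psi/2$. The variable $M$ has mean $\nu=n+\psi$, variance $2\psi$ and third central moment $4\psi$. For $\psi>0$, Cauchy–Schwarz yields

$$\mathrm E\frac1M=\frac1\nu+\frac1{\nu^2}\mathrm E\frac{(M-\nu)^2}{M}\ge\frac1\nu+\frac{(2\psi)^2}{\nu^2\,\mathrm E[M(M-\nu)^2]}=\frac1\nu+\frac{2\psi}{\nu^2(\nu+2)}.$$

The resulting bound also holds at $\psi=0$. Since $R(\theta,\delta^{JS})=p-n^2\mathrm EQ^{-1}$, the left side of the lemma is at most

$$2-\frac{2n^2\psi}{\nu^2(\nu+2)}-\frac{\psi^2}{\nu(\nu+1)}.$$

Put $x=\psi/\nu$, and use $\nu/(\nu+2)\ge n/p$ and $H(x)=2x(1-x)^2+x^2$. ∎

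Thus $\mathrm{MinRegret}_p\le2$ for every $p\ge3$. Moreover, the regret of $\delta^{JS}$ can be close to 2 only when $\psi/p$ is small. An optimal estimator must move regret away from that region.

## 3. MINIMUM MAXREGRET

Let $-a$ be the largest zero of the Airy function $\mathrm{Ai}$.

**THEOREM 1.** *As $p\to\infty$, both $\inf_{\phi\in\Phi}\mathrm{MaxRegret}(\delta_\phi)$ and the infimum of $\mathrm{MaxRegret}(\delta)$ over all estimators equal*

$$2-4ap^{-1/3}+O(p^{-1/2}). \tag{5}$$

*In particular, this is the expansion of (2).*

With the linear benchmark, Theorem 1 also gives the best possible constant in the Donoho–Johnstone oracle inequality. We prove the lower bound here and the upper bound in the next section.

Suppose first that $\theta\sim\mathrm N(0,(B^{-1}-1)I_p)$ with $0<B\le1$. The posterior mean is $(1-B)X$ and its average risk is $p(1-B)$. Jensen's inequality gives $\mathrm E[p\psi/(p+\psi)]\le p(1-B)$. Consequently

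$$\mathrm E\{R(\theta,\delta)-b_p(\psi)\}\ge \mathrm E\|\delta(X)-(1-B)X\|^2-\epsilon_p. \tag{6}$$

We now make $B$ random. Let $v(z)$ be the positive multiple of $\mathrm{Ai}(z-a)$ with $\int_0^\infty v^2=1$. Then $v(0)=0$ and $v''=(z-a)v$, so

$$\int_0^\infty\{v'(z)^2+zv(z)^2\}\,dz=a. \tag{7}$$

Draw $Z$ from the density $v^2$, and set $u=2p^{-1/3}Z$ and $B=e^{-u}$. Let $\Pi_p$ denote the resulting distribution of $\theta$.

**LEMMA 3.** *For $p\ge5$ and every estimator $\delta$,*

$$\int\{R(\theta,\delta)-b_p(\psi)\}\,d\Pi_p\ge 2-4ap^{-1/3}-\frac4p-\epsilon_p.$$

**Proof.** Put $e=\delta(X)-(1-B)X$. We may assume $\mathrm E\|e\|^2<\infty$. Let $\pi$ be the density of $u$, let $S=\pi'(u)/\pi(u)$, and let $f_u$ be the density of $\mathrm N(0,e^uI_p)$. The variable $T=BQ$ is $\chi_p^2$ and is independent of $u$. Define

$$W=X\,\frac{\partial_u\{B\pi(u)f_u(X)\}}{\pi(u)f_u(X)}=BX\left(\frac{T-p-2}{2}+S\right).$$

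Since $\pi$ vanishes at zero and at infinity, $\mathrm E(W\mid X)=0$. Using $\mathrm E[Tg(T)]=p\,\mathrm Eg(\chi^2_{p+2})$ and $\mathrm E(BS)=\mathrm EB$, we obtain

$$\mathrm Ee'W=\mathrm E(BX'W)=p\,\mathrm EB,\qquad \mathrm E\|W\|^2=p\,\mathrm E\left[B\left(\frac{p+2}2+S^2\right)\right].$$

Expand $\mathrm E\|e-2W/p\|^2\ge0$ and use $1-u\le B\le1$. This gives

$$\mathrm E\|e\|^2\ge\left(2-\frac4p\right)\mathrm EB-\frac4p\mathrm E(BS^2)\ge2-\frac4p-2\mathrm Eu-\frac4p\mathrm ES^2.$$

Here $\mathrm Eu=2p^{-1/3}\int zv^2$ and $\mathrm ES^2=p^{2/3}\int v'^2$. The result follows from (6) and (7). ∎

## 4. AIRY SHRINKAGE

For $z>0$ define

$$w(z)=-\frac{\mathrm{Ai}'(z-a)}{\mathrm{Ai}(z-a)}.$$

This function satisfies

$$w^2-w'=z-a, \tag{8}$$

with $w(z)\sim-1/z$ at zero and $w(z)\sim\sqrt z$ at infinity. For $p\ge4$, taper it by setting $w_n(z)=w(z)(1-e^z/n)_+$.

Let $q_1=n-\sqrt n/2$, and let $z_1$ be the smallest positive solution of $2n^{1/3}w_n(z)=-\sqrt n/2$. A solution exists because $w_n(0+)=-\infty$ and $w_n(\log n)=0$, and it satisfies $z_1\sim4n^{-1/6}$. Our shrinkage function is

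$$\phi^A(q)=\begin{cases}q,&q\le q_1,\\[4pt] n+2n^{1/3}\,w_n\!\left(z_1+\dfrac{q-q_1}{2n^{2/3}}\right),&q>q_1.\end{cases} \tag{9}$$

It is bounded and Lipschitz. For large $p$, the estimator $\delta^A=\delta_{\phi^A}$ shrinks less than $\delta^{JS}$ for $Q$ between $q_1$ and about $p+2.6p^{2/3}$. It then shrinks more, and eventually coincides with $\delta^{JS}$.

**THEOREM 2.**

*(a) For all sufficiently large $p$, $\phi^A\in\Phi$, so $\delta^A$ is minimax, and*

$$\mathrm{MaxRegret}(\delta^A)\le2-4ap^{-1/3}+O(p^{-1/2}).$$

*(b) Suppose that a sequence of estimators (1) has MaxRegret at most $2-4ap^{-1/3}+o(p^{-1/3})$. When $\theta\sim\Pi_p$, the statistic $Z_p=(Q-p)/(2p^{2/3})$ has limiting density $v^2$, and*

$$\phi(Q)=p+2p^{1/3}w(Z_p)+o_{\mathrm P}(p^{1/3}).$$

The proof is in the Appendix. Part (a) and Lemma 3 together prove Theorem 1.

## 5. TRIMMED LINEAR SHRINKAGE

Hansen's trimmed linear estimators use

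$$\phi^{TL}(q)=\min(q,\ \alpha+\beta q,\ 2n),\qquad 0\le\alpha\le2n,\quad0\le\beta\le1.$$

The positive-part James–Stein estimator is the case $\alpha=n$, $\beta=0$.

**THEOREM 3.** *There is an absolute constant $C$ such that, for all sufficiently large $p$ and all such $\alpha$ and $\beta$,*

$$\mathrm{MaxRegret}(\delta_{\phi^{TL}})\ge2-C\sqrt{\frac{\log p}{p}}.$$

The proof is in the Appendix. However it is tuned, this family obtains at most a fraction $O(p^{-1/6}\sqrt{\log p})$ of the attainable reduction below 2. A slope large enough to produce a gain of order $p^{-1/3}$ near the origin creates too much bias farther away.

## 6. GENERAL DESIGNS

Keep $X\mid\theta\sim\mathrm N(\theta,I_p)$, now for any $p\ge1$, and suppose that

$$\theta\sim\mathrm N(\mu,A),\qquad \mu\in L,\quad A\in\mathcal C. \tag{10}$$

Here $L$ is a linear subspace of dimension $J$. The set $\mathcal C$ is a nonempty closed convex set of positive semidefinite matrices whose affine hull has dimension $K$. After standardizing a known error covariance, (10) includes ridge regression, kernel methods with several kernel weights, and unbalanced or crossed random effects.

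An oracle who knows $(\mu,A)$ uses $\delta_{\mu,A}(X)=X-(I+A)^{-1}(X-\mu)$. Averaging over both $\theta$ and $X$, define

$$\mathrm{Regret}(\mu,A;\delta)=\mathrm E\|\delta-\theta\|^2-\mathrm E\|\delta_{\mu,A}-\theta\|^2=\mathrm E\|\delta-\delta_{\mu,A}\|^2.$$

Let $f_{\mu,A}$ be the density of $\mathrm N(\mu,I+A)$. For $\lambda\ge0$, set

$$m_\lambda(x)=\int_{\mathcal C}\int_L f_{\mu,A}(x)\,e^{-\lambda\operatorname{tr}A}\,d\mu\,dA.$$

The measures are Lebesgue measures of dimensions $J$ and $K$, interpreted as unit masses in dimension zero.

**THEOREM 4.** *There is an estimator $\delta^*$ such that, for every $\mu\in L$ and $A\in\mathcal C$,*

$$\mathrm{Regret}(\mu,A;\delta^*)\le\mathrm E\big[(\delta^*-\delta_{\mu,A})'(I+A)(\delta^*-\delta_{\mu,A})\big]\le J+2K. \tag{11}$$

*If $\mathcal C+tI\subseteq\mathcal C$ for all $t\ge0$, the same estimator is minimax: $R(\theta,\delta^*)\le p$ for every fixed $\theta$. If $m_0(0)<\infty$, one may take the flat-prior posterior mean $\delta^*(x)=x+\nabla\log m_0(x)$.*

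**Proof.** Fix $\lambda>0$. Write $m=m_\lambda$, $s=\nabla\log m$ and $\delta_\lambda(x)=x+s(x)$.

Integrating $f_{\mu,A}$ over $L$ gives the normal density of the projection of $X$ onto $L^\perp$. This has the form $c_A\exp(-x'M_Ax/2)$, with $0<c_A\le1$ and $0\preceq M_A\preceq I$. Hence $\|s(x)\|\le\|x\|$ and $\|\nabla s(x)\|\le1+\|x\|^2$, which justifies the Gaussian integrations by parts below.

Each $x$-derivative of $f_{\mu,A}$ is bounded by a constant times $\exp\{-\|x-\mu\|^2/(4+4\operatorname{tr}A)\}$. Together with the factor $e^{-\lambda\operatorname{tr}A}$, this justifies differentiation under the integrals.

Fix the true value $(\mu_0,A_0)$. Put $\Sigma_0=I+A_0$, $s_0(x)=-\Sigma_0^{-1}(x-\mu_0)$ and

$$e=s-s_0=\delta_\lambda-\delta_{\mu_0,A_0}.$$

For $0<t\le1$, contract the parameter set toward the true value:

$$\mu_t=\mu_0+t(\mu-\mu_0),\qquad A_t=A_0+t^2(A-A_0).$$

By convexity this maps $L\times\mathcal C$ into itself. Its Jacobian is $t^{J+2K}$, and $\operatorname{tr}A_t\le\operatorname{tr}A+(1-t^2)\operatorname{tr}A_0$. A change of variables therefore gives

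$$\int_{\mathcal C}\int_L f_{\mu_t,A_t}(x)e^{-\lambda\operatorname{tr}A}\,d\mu\,dA\le t^{-J-2K}e^{\lambda(1-t^2)\operatorname{tr}A_0}\,m(x), \tag{12}$$

with equality at $t=1$.

Write $f=f_{\mu,A}$. The heat equation and the identity $(I+A)\nabla f=-(x-\mu)f$ imply

$$\partial_tf_{\mu_t,A_t}\big|_{t=1}=\operatorname{div}\{(A-A_0)\nabla f-(\mu-\mu_0)f\}=-\operatorname{div}\{(x-\mu_0)f+\Sigma_0\nabla f\}.$$

The operator on the right does not involve $(\mu,A)$. Also $(x-\mu_0)m+\Sigma_0\nabla m=m\Sigma_0e$. Taking left derivatives in (12) at $t=1$, we conclude that

$$\operatorname{div}(m\Sigma_0e)\le(J+2K+2\lambda\operatorname{tr}A_0)\,m.$$

Divide by $m$ and take expectations under $X\sim\mathrm N(\mu_0,\Sigma_0)$. Since $\mathrm E\operatorname{div}(\Sigma_0e)=-\mathrm Es_0'\Sigma_0e$,

$$\mathrm E\,e'\Sigma_0e=\mathrm E\{\operatorname{div}(\Sigma_0e)+s'\Sigma_0e\}\le J+2K+2\lambda\operatorname{tr}A_0. \tag{13}$$

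If $\mathcal C+tI\subseteq\mathcal C$ for all $t\ge0$, translation gives

$$\int_{\mathcal C}\int_Lf_{\mu,A+tI}\,e^{-\lambda\operatorname{tr}A}\,d\mu\,dA\le e^{\lambda pt}m.$$

Differentiating at $t=0$ shows that $\Delta m\le2\lambda pm$. Stein's identity then yields, at every fixed $\theta$,

$$R(\theta,\delta_\lambda)=p+\mathrm E\{2\Delta m/m-\|s\|^2\}\le p+4\lambda p. \tag{14}$$

Finally, $\|\delta_\lambda(x)\|\le2\|x\|$. Thus along some sequence $\lambda\downarrow0$, the estimators converge weakly in $L^2$ of every ball to an estimator $\delta^*$. Restricted to a ball, the left sides of (13) and (14) are continuous convex functionals of the estimator, and hence weakly lower semicontinuous. Pass to the limit and then enlarge the ball. This proves (11) and minimaxity. When $m_0(0)<\infty$, dominated convergence identifies $\delta^*$ with $x+\nabla\log m_0(x)$. ∎

For $L=\{0\}$, $\mathcal C=\{\tau I:\tau\ge0\}$ and $p\ge3$, $\delta^*$ is the harmonic-prior estimator of Stein (1981) and Kubokawa (1991). Theorem 4 thus gives a finite-sample justification for carrying the flat variance prior over to unbalanced models, as advocated by Morris and Lysy (2012).

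Minimaxity can always be obtained by enlarging $\mathcal C$ to $\{A+tI:A\in\mathcal C,\ t\ge0\}$. This adds at most 2 to the bound.

We next show that (11) is sharp. For matrices, $\|\cdot\|$ denotes the operator norm.

**THEOREM 5.** *Suppose that $\mathcal C$ contains all nonnegative combinations of positive semidefinite matrices $G_1,\dots,G_K$ with $\operatorname{tr}G_j^2=1$ and $\|G_j\|\le\kappa\le1$. Suppose also that the matrix $[\operatorname{tr}G_jG_k]$ has smallest eigenvalue at least $\gamma>0$. Then*

$$J+2K-C\kappa^{2/3}\le\inf_\delta\sup_{\mu\in L,\,A\in\mathcal C}\mathrm{Regret}(\mu,A;\delta)\le J+2K,$$

*where $C$ depends only on $J$, $K$ and $\gamma$.*

The proof is in the Appendix.

For example, consider a regression with design matrix $\mathbf Z$, known error variance $\sigma^2$ and independent $\mathrm N(0,\tau)$ coefficients. Under in-sample prediction loss, the minimax cost of not knowing the optimal ridge penalty is at most $2\sigma^2$ for every design. It tends to $2\sigma^2$ whenever $\|\mathbf Z'\mathbf Z\|^2/\operatorname{tr}\{(\mathbf Z'\mathbf Z)^2\}\to0$. At a cost of at most $4\sigma^2$, one can also guarantee a risk no larger than that of least squares at every coefficient vector.

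For matrix means, the same law holds for pointwise regret, as in (2).

**COROLLARY 1.** *Let $X$ be a $p\times d$ matrix with mean $\Theta$ and independent standard normal errors, where $p\ge d+2$. Measure regret at each $\Theta$ against the smallest risk among estimators equivariant under left multiplication by orthogonal matrices. The minimax regret lies between $d(d+1)-C_dp^{-1/3}$ and $d(d+1)$.*

The proof is in the Appendix. The leading term is twice the number of free entries of $\Theta'\Theta$.

## 7. CONCLUSION

The minimax regret of spherical shrinkage tends to two, so the James–Stein estimator is optimal to first order. The attainable improvement is asymptotic to $4ap^{-1/3}$, and achieving it requires the Airy shape. In Gaussian random effects models, two units per variance parameter is a finite-sample upper bound that cannot be improved in general.

The expansion (5) is not a numerical approximation for small $p$: its first two terms have a positive sum only when $p$ exceeds about 100. It therefore does not conflict with Hansen's recommendations for $p\le25$. Theorem 4 applies in every dimension, but assumes a known error covariance, and its regret bound averages over Gaussian effects.

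## APPENDIX

**Proof of Theorem 2(a).** Throughout, $n$ is large and all remainders are uniform in $q$ and $\psi$. Put $\varepsilon=n^{-1/3}$ and $\omega=\phi^A-n$. By (3),

$$R(\theta,\delta^A)=R(\theta,\delta^{JS})+\mathrm EU(Q),\qquad U(q)=\frac{\omega(q)^2}{q}-4\omega'(q). \tag{A.1}$$

*The region $q>q_1$.* Write $z=z_1+(q-q_1)/(2n^{2/3})$. For $z<\log n$, set $h=e^z/n$, so that $w_n=(1-h)w$. Using $(1-h)^2\le1-h$ and (8),

$$w_n^2-w_n'\le(1-h)(w^2-w')+hw=z-a+h(w+a-z)\le z-a+C/n.$$

The last step holds because $e^z(w+a-z)$ is continuous, and is negative both near zero and for large $z$. For $z>\log n$ we have $w_n=0$.

By (8), $w$ is increasing near zero, so $|w_n|$ is decreasing there. Away from zero, $|w_n|=O(\sqrt{\log n})$. The definition of $z_1$ therefore gives $|\omega|\le\sqrt n/2$ throughout $q\ge q_1$. It follows that $\omega^2/q\le\omega^2/n+O(n^{-1/2})$.

Since $\omega^2/n-4\omega'=4\varepsilon(w_n^2-w_n')$ and $\log n>a$,

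$$U(q)\le4\varepsilon\min(z,\log n)-4a\varepsilon+O(n^{-1/2}). \tag{A.2}$$

Also $4\varepsilon z=2(q-n)/n+O(n^{-1/2})$. Thus $U\le\bar U$ on this region, where

$$\bar U(q)=\min\{2(q-n)_+/n,\ 4\varepsilon\log n\}-4a\varepsilon+Cn^{-1/2}.$$

*The region $q\le q_1$.* Here $U(q)=(q-n)^2/q-4$, which is decreasing in $q$. The ratio of the noncentral to the central chi-square density is increasing in $q$. Hence $\mathrm E\{U(Q)\mid Q\le q_1\}$ is largest at $\psi=0$.

At $\psi=0$, the variables $(Q-n)^2/Q$ have bounded second moments. By the central limit theorem, with $Y$ standard normal,

$$\mathrm E\{U(Q)\mid Q\le q_1\}\longrightarrow2\,\mathrm E\big(Y^2\mid Y\le-1/\sqrt8\big)-4=-1.26\ldots.$$

For large $n$ the conditional mean is therefore at most $-1$ for every $\psi$. Since $\bar U\ge-1$, combining the two regions gives $\mathrm EU(Q)\le\mathrm E\bar U(Q)$.

*The regret.* Let $t=\min(\psi/n,\ 2\varepsilon\log n)$. For $\psi\le n$,

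$$\mathrm E(Q-n)_+\le\psi+2+\sqrt{2p+4\psi}=\psi+O(\sqrt n).$$

For $\psi>n$, use the second entry in the minimum defining $\bar U$. In either case,

$$\mathrm EU(Q)\le2t-4a\varepsilon+O(n^{-1/2}).$$

Since $H$ is increasing and $H(t/(1+t))\ge2t-5t^2$, Lemma 2 gives

$$R(\theta,\delta^{JS})-b_p(\psi)\le2-2t+5t^2+2/p.$$

Add the last two inequalities. The terms in $2t$ cancel, $t^2=o(n^{-1/2})$, and $\varepsilon=p^{-1/3}+O(p^{-4/3})$. This proves the regret bound.

*Membership in $\Phi$.* We have $0<\phi^A(q)<2n$ for $q>0$. Logarithmic differentiation shows that $q^{n/2}\phi^A/(2n-\phi^A)$ is nondecreasing if and only if $U(q)\le n^2/q$ almost everywhere.

This holds for $q<q_1$, where $U(q)-n^2/q=q-2p$. For $q>q_1$ with $z<\log n$, we have $q\le2n$ and, by (A.2), $U\le1$. For $z>\log n$ we have $U=0$. Thus $\phi^A\in\Phi$. ∎

**Proof of Theorem 2(b).** Let $\delta_\Pi$ be the posterior mean under $\Pi_p$. The average risk of any $\delta$ exceeds that of $\delta_\Pi$ by $\mathrm E\|\delta-\delta_\Pi\|^2$. Applying Lemma 3 to $\delta_\Pi$ gives

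$$\mathrm E\|\delta-\delta_\Pi\|^2\le\mathrm{MaxRegret}(\delta)-2+4ap^{-1/3}+O(p^{-1}).$$

Use this for both $\delta_\phi$ and $\delta^A$. By the triangle inequality,

$$\mathrm E\frac{(\phi(Q)-\phi^A(Q))^2}{Q}=o(p^{-1/3}).$$

In the notation of Lemma 3, $Q=e^uT=p+2p^{2/3}Z+O_{\mathrm P}(\sqrt p)$. Hence $Z_p-Z\to0$ in probability and $\phi(Q)-\phi^A(Q)=o_{\mathrm P}(p^{1/3})$. Since $Z>0$ almost surely and $w_n\to w$ uniformly on compact subsets of $(0,\infty)$, the claim follows from (9). ∎

**Proof of Theorem 3.** Write $\phi=\phi^{TL}$. We may assume that its MaxRegret is at most 2. With $T\sim\chi_p^2$, inequality (6) becomes

$$\mathrm{MaxRegret}(\delta_\phi)\ge B\,\mathrm E\frac{(\phi(T/B)-T)^2}{T}-\epsilon_p. \tag{A.3}$$

For $B=1/2$ and $B=1/4$, the expectation is thus at most 12 when $p$ is large. The event $|T-p|\le2\sqrt p$ has probability at least $1/2$. For each of these values of $B$, that event contains a point $t$ with $(\phi(t/B)-t)^2\le24t$.

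So $\phi$ equals $p+O(\sqrt p)$ at a point $2p+O(\sqrt p)$ and at a point $4p+O(\sqrt p)$. Both points must lie on the middle segment. Therefore

$$\alpha=p+O(\sqrt p),\qquad\beta=O(p^{-1/2}),$$

and the middle segment contains $[p+C\sqrt p,\ 2p]$ for an absolute constant $C$.

Now take $B^{-1}=1+4\sqrt{\log p/p}$. Laurent and Massart (2000) show that each of the events $T\le p-2\sqrt{px}$ and $T\ge p+2\sqrt{px}+2x$ has probability at most $e^{-x}$. Taking $x=2\log p$, we see that $T/B$ lies on the middle segment except with probability at most $2p^{-2}$.

Put $c=1-\beta/B$. The variables $(\alpha-cT)^2/T$ have bounded second moments, because $\alpha-cp=O(\sqrt p)$. Applying Cauchy–Schwarz on the exceptional event, the expectation in (A.3) is at least

$$\mathrm E\frac{(\alpha-cT)^2}{T}-O(p^{-1})=\frac{(\alpha-cn)^2}{n}+2c^2-O(p^{-1}).$$

Finally, $2Bc^2=2-O(\sqrt{\log p/p})$. ∎

**Proof of Theorem 5.** The upper bound is Theorem 4. In the rest of the proof, implied constants depend only on $J$, $K$ and $\gamma$.

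Choose an orthonormal basis $l_1,\dots,l_J$ of $L$. Choose a basis $D_1,\dots,D_K$ of the span of the $G_j$ that is orthonormal for the trace inner product. Then $\|D_j\|=O(\kappa)$. With $r=\kappa^{-1/3}$, set

$$\mu=\sum_i\beta_il_i,\qquad A=r\sqrt{K/\gamma}\,\sum_jG_j+\sum_j\tau_jD_j,$$

where all $\beta_i$ and $\tau_j$ lie in $[-r,r]$. The coefficients of $\sum_j\tau_jD_j$ in the basis $G_j$ are at most $r\sqrt{K/\gamma}$ in absolute value. Thus $A\in\mathcal C$ and $\|A\|=O(\kappa^{2/3})$.

Give the coordinates independent prior densities proportional to $(1-t^2/r^2)^6$ on $[-r,r]$. Their scores have second moment $O(r^{-2})$ and bounded fourth moment. Let $F(x,\beta,\tau)$ be the joint density of the data and these coordinates. Put $\Sigma=I+A$ and $Y=X-\mu$, and define

$$\xi_i=\partial_{\beta_i}\log F,\qquad\zeta_j=2\,\partial_{\tau_j}\log F,\qquad W=\sum_i\xi_il_i+\sum_j\zeta_jD_jY.$$

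Let $e=\delta-\delta_{\mu,A}$, which we may assume is square integrable. We have

$$\partial_{\beta_i}\delta_{\mu,A}=\Sigma^{-1}l_i,\qquad\partial_{\tau_j}\delta_{\mu,A}=\Sigma^{-1}D_j\Sigma^{-1}Y.$$

For fixed $X$, the vector $D_jY$ does not depend on $\tau$. Integration by parts in the parameters therefore gives

$$\mathrm Ee'W=\mathrm E\Big\{\sum_il_i'\Sigma^{-1}l_i+2\sum_j\operatorname{tr}(D_j\Sigma^{-1}D_j)\Big\}\ge J+2K-O(\kappa^{2/3}).$$

The Gaussian information formulas and $\Sigma\succeq I$ give

$$\mathrm E\xi_i^2\le1+O(r^{-2}),\qquad\mathrm E\zeta_j^2\le2+O(r^{-2}).$$

Their fourth moments are bounded, since the likelihood scores are centered Gaussian linear or quadratic forms of bounded variance.

Let $\Gamma$ be the Gram matrix of the vectors $l_i$ and $D_jY$. Conditionally on the parameters, $l_i'D_jY$ has second moment $O(\kappa^2)$. Also $Y'D_jD_kY$ has mean $\mathbf 1\{j=k\}+O(\kappa^{2/3})$ and variance $O(\kappa^2)$. Hence $\mathrm E\|\Gamma-I\|^2=O(\kappa^{4/3})$.

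Since $\|W\|^2$ is the quadratic form of $\Gamma$ in $(\xi,\zeta)$, Cauchy–Schwarz yields

$$\mathrm E\|W\|^2\le J+2K+O(\kappa^{2/3}).$$

The maximum regret is at least $\mathrm E\|e\|^2\ge2\mathrm Ee'W-\mathrm E\|W\|^2$, which proves the lower bound. ∎

**Proof of Corollary 1.** The benchmark is the Bayes risk when the mean is $O\Theta$, with $O$ uniform on the orthogonal group. After a right rotation, assume that the columns of $\Theta$ are orthogonal, with squared lengths $\psi_i$.

Given the other columns of $O\Theta$, column $i$ is uniform on a sphere in a known subspace of dimension at least $p-d+1$. Revealing those columns cannot increase its Bayes risk. The proof of Lemma 1 therefore bounds the benchmark below by

$$\sum_i\frac{(p-d)\psi_i}{p-d+\psi_i}.$$

Let $c=p-d-1$. The estimator $X\{I-c(X'X)^{-1}\}$ of Efron and Morris (1972) has risk $pd-c^2\mathrm E\operatorname{tr}(X'X)^{-1}$. Given the other columns of $X$, the reciprocal of $[(X'X)^{-1}]_{ii}$ is noncentral chi-square with $c+2$ degrees of freedom and noncentrality at most $\psi_i$. By the Poisson representation and Jensen's inequality, $\mathrm E[(X'X)^{-1}]_{ii}\ge1/(c+\psi_i)$. The risk is thus at most

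$$d(d+1)+\sum_i\frac{c\psi_i}{c+\psi_i};$$

compare the oracle inequality of Matsuda (2024). Since $c<p-d$, this proves the upper bound.

For the lower bound, draw the rows of $\Theta$ independently from $\mathrm N(0,V)$. The posterior mean is equivariant, so the average benchmark is at most the Gaussian oracle's risk. Apply Theorem 5 with $J=0$, $K=d(d+1)/2$ and $G_j=p^{-1/2}I_p\otimes V_j$. Here the $V_j$ are fixed, linearly independent, positive semidefinite matrices with $\operatorname{tr}V_j^2=1$. We may take $\kappa=p^{-1/2}$, and $\gamma$ depends only on $d$. ∎
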